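\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Gauss{\mathcal{N}}
\def\bx{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bg{\mathbf{g}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\bI{\mathbf{I}}
\def\bPhi{\boldsymbol{\Phi}}
\def\bDelta{\boldsymbol{\Delta}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Sample Distortion from a Single Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the entropy based bound of Guo and Davies, which limits how accurately an independent and identically distributed (i.i.d.) source can be recovered from linear measurements. A rescaled copy of the measurements is placed alongside the reconstruction error, producing a vector whose entropy is known exactly. The bound is then the statement that the entropy power of this vector does not exceed its power. The proof uses no chain rule and no conditional entropy, and it covers every linear encoder and every measurable decoder. Finally, the same vector is used to show that the bound is tight only for Gaussian sources, even when the dimension may grow.
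\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{uch} of the theory of compressed sensing concerns sparse signals, which can be recovered exactly. A source with a density, such as the usual models for wavelet coefficients of images, always suffers some distortion when it is undersampled. Our subject is the basic lower bound on this distortion.

Chang, Weiss and Freeman proposed judging a sensing matrix by the entropy of its measurements \cite{CWF}. Reeves and Gastpar used entropy power to bound the sampling rate needed for recovering a sparsity pattern \cite{RG}. For the mean squared error, Davies and Guo introduced the sample distortion (SD) function and bounded it below in terms of the source entropy \cite{DG}. This \emph{entropy based bound} (EBB) is the principal theorem of their later paper \cite[Theorem 1]{GD}. It has an older binary counterpart due to Ancheta \cite{Ancheta}, which Wu recently sharpened to the exact tradeoff for Bernoulli sources \cite{Wu}. However, those results concern matrices over $\mathbb{F}_2$ and the Hamming distortion.

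The only proof of the EBB that we know is the one in \cite[Appendix A]{GD}, and it is already short. It divides the source entropy between the observed and unobserved components by the chain rule, and then applies three entropy inequalities: one to remove a conditioning, and one for each component.

\subsection*{Main Contributions}

We show that the entropy need not be divided at all. Write the EBB as $D\ge(1-\delta)s$, where $\delta$ is the sampling ratio and $s$ is determined by $\delta$ and the source entropy. One change of variables turns the source into a vector with entropy power exactly $s$ and power at most $D+\delta s$. Comparing these two numbers proves the theorem.

The ingredients are classical. The comparison of entropy power with power is Shannon's \cite{Shannon}. Subtracting the decoder's estimate from the unobserved component is taken from \cite{GD}. That such a subtraction preserves volume is the basis of principal polynomial analysis \cite{PPA} and of the additive coupling layers of Dinh, Krueger and Bengio \cite{NICE}, who also follow it with a rescaling. Our contribution is the observation that, with the right rescaling, the EBB is a single instance of Shannon's inequality.

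As a by-product, we partly answer the question raised in \cite{GD} of how closely the EBB can be approached: every non-Gaussian source of finite entropy leaves a gap that does not vanish with the dimension.

Section \ref{sec:2} sets up the notation, proves the bound and discusses its tightness. Section \ref{sec:3} concludes.

\section{Sample Distortion Lower Bound}
\label{sec:2}

\subsection{Distortion and Entropy Power}

Let $\bx\in\R^n$ be the source. An encoder is a matrix $\bPhi\in\R^{m\times n}$ with $\delta=m/n<1$, and a decoder is a Borel map $\bDelta:\R^m\to\R^n$. The pair has reconstruction and distortion
\begin{equation}
\hat{\bx}=\bDelta(\bPhi\bx),\qquad D=\tfrac1n\E\|\bx-\hat{\bx}\|^2 ,
\end{equation}
where the norm is Euclidean. For an i.i.d.\ source, the SD function $D(\delta)$ is the infimum of $D$ over all $n$ and all pairs with sampling ratio $\delta$.

\begin{Definition}
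Let $\bv\in\R^n$ have density $f$ and finite differential entropy $h(\bv)=-\E\log_2 f(\bv)$. Its \emph{entropy power} is $N(\bv)=2^{2h(\bv)/n}/(2\pi e)$.
\end{Definition}

We use two standard properties. First, if a Borel bijection $T$ of $\R^n$ multiplies all volumes by $c$, then $T(\bv)$ has density $(f\circ T^{-1})/c$. Its entropy is therefore $h(\bv)+\log_2c$, and
\begin{equation}
\label{eq:scale}
N(T(\bv))=c^{2/n}N(\bv).
\end{equation}
Second, entropy power is at most power \cite{Shannon}:
\begin{equation}
\label{eq:shannon}
N(\bv)\le\tfrac1n\E\|\bv\|^2 .
\end{equation}
This is the maximum entropy property of the Gaussian. Appendix \ref{app:A} recalls how it follows from $\ln t\le t-1$.

\subsection{Entropy Based Bound}

\begin{Theorem}[Guo and Davies]
\label{T:EBB}
Suppose the components of $\bx$ are i.i.d.\ with unit variance and differential entropy $h$, and put $h_g=\frac12\log_2 2\pi e$. Every encoder-decoder pair with sampling ratio $\delta<1$ satisfies
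\begin{equation}
\label{eq:EBB}
D\ge(1-\delta)\,2^{2(h-h_g)/(1-\delta)} .
\end{equation}
\end{Theorem}

\begin{IEEEproof}
The case $h=-\infty$ is trivial. Otherwise put $s=2^{2(h-h_g)/(1-\delta)}$, so that $N(\bx)=s^{1-\delta}$. Let $\bP$ be the orthogonal projection onto an $m$-dimensional subspace containing the rows of $\bPhi$, let $\bQ=\bI-\bP$, and define
\begin{equation}
\label{eq:w}
\bw=\bQ(\bx-\hat{\bx})+\sqrt{s}\,\bP(\bx-\E\bx).
\end{equation}
Since $\hat{\bx}$ depends only on $\bP\bx$, the map $\bx\mapsto\bx-\bQ\hat{\bx}$ translates each slice $\{\bP\bx=\text{const}\}$ within itself. It is thus a bijection, and it preserves volume by Fubini's theorem. To reach $\bw$ we subtract the constant $\bP\E\bx$ and scale $m$ directions by $\sqrt s$, which multiplies volume by $s^{m/2}$. Hence \eqref{eq:scale} and \eqref{eq:shannon} give
\begin{equation}
\label{eq:line}
s=s^{\delta}N(\bx)=N(\bw)\le\tfrac1n\E\|\bw\|^2\le D+\delta s .
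\end{equation}
The last step holds because the two terms of \eqref{eq:w} are orthogonal, $\bQ$ is a contraction, and $\E\|\bP(\bx-\E\bx)\|^2=\operatorname{tr}\bP=m$. Therefore $D\ge(1-\delta)s$.
\end{IEEEproof}

The theorem is stated in \cite{GD} for Lipschitz decoders, and these are Borel. The proof places no condition on the rank of $\bPhi$ or the mean of the source. A random encoder drawn independently of $\bx$ is also covered, since \eqref{eq:EBB} holds for each realization, even if the decoder depends on it. Moreover, the components need only be uncorrelated with unit variance, provided $h$ is read as $h(\bx)/n$.

\subsection{Comparison to the Chain Rule Proof}

The proof in \cite{GD} first reduces to an encoder with orthonormal rows and a decoder that reproduces the observed component. It then uses, in turn:
\begin{enumerate}
\item the chain rule for differential entropy, in rotated coordinates;
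\item the invariance of conditional entropy under a shift that depends on the observation;
\item the fact that conditioning reduces entropy;
\item the Gaussian entropy bound in dimension $m$;
\item the Gaussian entropy bound in dimension $n-m$.
\end{enumerate}
In our proof a volume computation takes the place of the first two steps, the third is not needed, and the last two become one use of \eqref{eq:shannon}. The only entropies that occur are those of $\bx$ and $\bw$, which differ by an explicit constant. No marginal or conditional density of the two components is formed, so there is no need to check that their entropies are finite.

The rescaling is what makes this possible. Inequality \eqref{eq:shannon} is wasteful when the coordinates have unequal powers, as the measurements and the error usually do. Without rescaling it would give only $D\ge N(\bx)-\delta$. With $\sqrt t$ in place of $\sqrt s$ in \eqref{eq:w} it gives
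\begin{equation}
D\ge t^{\delta}N(\bx)-\delta t ,\qquad t>0,
\end{equation}
and the right side is largest when $t^{1-\delta}=N(\bx)$. This accounts for the exponent $1/(1-\delta)$ in the EBB.

\subsection{Tightness Property}

Guo and Davies observe that the EBB is attained by the Gaussian source, and that it is loose at low sampling ratios in their examples \cite{GD}. By \eqref{eq:line}, a pair that nearly attains the bound must make $\bw$ nearly Gaussian. This leads to the following supplement, on which Theorem \ref{T:EBB} does not depend.

\begin{Theorem}
\label{T:tight}
Let the source be as in Theorem \ref{T:EBB} with $h$ finite, and let $\delta\in(0,1)$ be rational. Then $D(\delta)$ equals the right side of \eqref{eq:EBB} if and only if the source is Gaussian.
\end{Theorem}

We defer the proof to Appendix \ref{app:B}. It uses compactness and gives no explicit value for the gap.

\section{Conclusion}
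\label{sec:3}

We have derived the EBB at full strength by applying Shannon's inequality once, to a vector built from the error and the rescaled measurements. The same vector shows that a non-Gaussian source of finite entropy stays strictly above the bound at every sampling ratio in $(0,1)$. The exact SD function of such a source is not determined by these arguments.

\appendices

\section{Derivation of Shannon's Inequality}
\label{app:A}

We recall the textbook argument for \eqref{eq:shannon}. We may assume $\E\|\bv\|^2<\infty$. Put $s=N(\bv)$, so that $-\E\ln f(\bv)=\frac n2\ln(2\pi es)$, and let $q$ be the density of $\Gauss(0,s\bI)$. Then
\begin{equation}
\label{eq:KL}
\E\ln\frac{q(\bv)}{f(\bv)}=\frac n2-\frac{\E\|\bv\|^2}{2s}.
\end{equation}
By $\ln t\le t-1$, the left side is at most $\int_{\{f>0\}}q-1\le0$. Hence $ns\le\E\|\bv\|^2$.

\section{Proof of Theorem \ref{T:tight}}
\label{app:B}

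For a Gaussian source the bound is $1-\delta$. It is attained by measuring $m$ coordinates and estimating the others by their mean. For the converse we use two published results.
\begin{itemize}
\item (Talagrand \cite{Talagrand}) If the law of $\bv$ has relative entropy $K$, in nats, with respect to $\Gauss(0,\bI)$, then $\bv$ can be coupled with $\bg\sim\Gauss(0,\bI)$ so that $\E\|\bv-\bg\|^2\le2K$.
\item (Cram\'er \cite{Cramer}) If a sum of two independent real random variables is Gaussian, then each is Gaussian or constant.
\end{itemize}

Keep the notation of Theorem \ref{T:EBB} and its proof, and write $\bu=\bx-\E\bx$. Consider a pair with $D\le(1-\delta)s+\varepsilon$. By \eqref{eq:line}, $N(\bw)=s$ and $\E\|\bw\|^2\le n(s+\varepsilon)$. By \eqref{eq:KL}, the relative entropy of $\bw/\sqrt s$ with respect to $\Gauss(0,\bI)$ is then at most $n\varepsilon/(2s)$. Since $\bP\bw/\sqrt s=\bP\bu$, Talagrand's coupling satisfies
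\begin{equation}
\E\|\bP\bu-\bP\bg\|^2\le n\varepsilon/s .
\end{equation}

The diagonal entries of $\bP$ lie in $[0,1]$ and sum to $\delta n$, so at least $\delta n/2$ of them are at least $\delta/2$. Some index $i$ therefore has $a:=P_{ii}\in[\delta/2,1]$ and
\begin{equation}
\E\big[(\bP\bu)_i-(\bP\bg)_i\big]^2\le 2\varepsilon/(\delta s).
\end{equation}
Because $\sum_jP_{ij}^2=a$, we have $(\bP\bg)_i\sim\Gauss(0,a)$. Also $(\bP\bu)_i=au_i+r$, where $r=\sum_{j\ne i}P_{ij}u_j$ is independent of $u_i$ and $\E r^2\le1$. Let $\varphi$ and $\varphi_r$ be the characteristic functions of $u_i$ and $r$. Then for all real $t$,
\begin{equation}
\label{eq:cf}
\big|\varphi(at)\varphi_r(t)-e^{-at^2/2}\big|\le|t|\sqrt{2\varepsilon/(\delta s)} .
\end{equation}
Neither $\varphi$ nor the right side depends on $n$.

If $D(\delta)=(1-\delta)s$, there is a sequence of such pairs with $\varepsilon\to0$. The laws of $r$ are tight, as $\E r^2\le1$. Along a subsequence, then, $a\to a_*\ge\delta/2$ and $r$ converges in law to some $r_*$. Passing to the limit in \eqref{eq:cf} gives $\varphi(a_*t)\varphi_{r_*}(t)=e^{-a_*t^2/2}$. Thus the sum of $a_*u_1$ and an independent copy of $r_*$ is Gaussian. Since $a_*u_1$ is not constant, Cram\'er's theorem shows that the source is Gaussian.

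\end{document}
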